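# The Price of Log-Concave Sampling in Noise-Adaptive Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In $d$-dimensional linear contextual bandits with total noise variance $\Lambda\ge1$, Gaussian Thompson sampling attains regret $\widetilde O(d^{3/2}\sqrt\Lambda)$, while optimistic algorithms attain $\widetilde O(d\sqrt\Lambda)$. We determine how much of this gap a better sampling distribution can close. We consider all algorithms that fix a distribution before seeing the current decision set and play greedily for a sample from it. The distribution may depend arbitrarily on the past, and the environment knows it. Decision sets may be exponentially large, and the variance may depend on the action. If the distribution must be a mixture of at most $m$ log-concave laws, the optimal expected regret over $T$ rounds is

$$\min\big\{d^{3/2}\sqrt\Lambda,\ d^{5/4}(T\Lambda)^{1/4}\big\}$$

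up to factors polylogarithmic in $mT$. This holds for large $d$, $T\ge d^4$, $1\le\Lambda\le T$ and $\lceil\log_2T\rceil+3\le m\le\exp(d^{1/7})$. The lower bound also covers all smaller $m$. The exponent $3/2$ is therefore optimal in this class when $\Lambda\le T/d$, yet falls to $5/4$ under constant variance. With no restriction on shape, we give a Feel-Good sampler that attains $\widetilde O(d\sqrt\Lambda)$ without any variance information. The improved upper bounds are not computationally efficient.

## 1 Introduction

When the reward noise of a linear contextual bandit varies across rounds and actions, regret should scale with the total variance $\Lambda=\sum_t\sigma_t^2$. Upper Confidence Bound (UCB) algorithms achieve $\widetilde O(d+d\sqrt\Lambda)$, whether or not they observe the variances (Zhou and Gu, 2022; Zhao et al., 2023). Xu et al. (2023) brought this adaptivity to Thompson sampling (TS). Their algorithms `LinVDTS` and `LinNATS` have regret $\widetilde O(d^{3/2}+d^{3/2}\sqrt\Lambda)$. They proposed removing the extra $\sqrt d$ through a noise-adaptive form of Feel-Good TS (Zhang, 2022).

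Feel-Good TS differs from Gaussian TS in two respects. It uses more information, because its distribution depends on actions that were offered and not played. It also has a different shape, because its density need not be log-concave. If the information were responsible for the improvement, a carefully placed Gaussian, or a modest mixture of Gaussians, could inherit the better rate.

We show that, at low noise, the shape is the obstacle. The proof has to defeat an agent with unlimited computation that has seen every action ever offered. Our environment therefore displays the good action openly, among many decoys. A log-concave law can aim at only a few of them at once, so the agent must pay for broad exploration to dismiss each batch. A noiseless default action lets the environment prolong this threat without spending variance.

**Main contributions.**

- We prove a lower bound for every sampler whose law is a mixture of at most $\exp(d^{1/7})$ log-concave laws and is known to the environment (Theorem 5.1). For large $d$, $T\ge d^4$ and $1\le\Lambda\le T/d$, it matches the guarantee of `LinVDTS` up to logarithms of $T$ and of the number of components. No choice of estimator, weights or covariance improves that guarantee.
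- We match the lower bound at higher noise levels (Theorem 5.3). Given the budget $\Lambda$, a mixture of $O(\log T)$ Gaussians has expected regret $\widetilde O(d^{5/4}(T\Lambda)^{1/4})$. For such mixtures, replacing $T$ by $\Lambda$ in a square-root regret bound thus costs a factor $d^{1/4}$. For UCB it costs only logarithms.
- We give a noise-adaptive Feel-Good sampler, as Xu et al. (2023) proposed (Theorem 4.1). It has regret $\widetilde O(d+d\sqrt\Lambda)$ with high probability under unknown, action-dependent variances. Like the mixture above, it uses an exponentially large net.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote absolute constants whose values may change. The symbol $\widetilde O$ also hides polylogarithmic factors.

## 2 Related work

**Heteroscedastic linear bandits.** He and Gu (2025) proved a lower bound of $d\sqrt\Lambda$, up to logarithms, for all algorithms. A larger lower bound must therefore restrict the algorithm. Jia et al. (2024) showed that action-dependent variances can make learning harder, and our noiseless default action follows their idea. Jin (2026) found the minimax regret for adaptively chosen finite decision sets under constant variance. We borrow his block construction, which plants one weakly correlated action among Gaussian decoys and keeps the posterior Gaussian. Hiding a long vector behind a small ball is a classical device in oracle lower bounds (Brieden et al., 2001). Our Lemma B.1 makes it work when the vectors are public.

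**Thompson sampling.** Linear TS has regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Hamidi and Bayati (2020) showed that the Gaussian posterior can fail unless it is inflated. Their examples do not constrain other means, covariances or shapes. Better rates are known for fixed decision sets (Abeille et al., 2025; arXiv:2612.40460), and the latter work leaves changing sets open.

Feel-Good TS attains $\widetilde O(d\sqrt T)$ (Zhang, 2022). Li and Gu (2025) obtained expected regret $\widetilde O(d+d\sqrt\Lambda)$ with a variant that is told each noise level before acting and tilts its distribution using the current decision set. Theorem 4.1 needs neither.

Our upper bounds use the uncertainty weights of He et al. (2022). Theorem 5.3 also draws on compressed learning targets (Dong and Van Roy, 2018) and on the minimax conversion of Bayesian analyses into frequentist ones (Lattimore and György, 2021; Xu and Zeevi, 2023).

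## 3 Preliminaries

### 3.1 Linear contextual bandits

In each round $t\in[T]$, where $T\ge2$, the environment lists a finite decision set $\mathcal X_t\subset\mathbb R^d$. The set may depend on $\theta^*$, on the past and on private randomness. The agent plays $x_t\in\mathcal X_t$ and receives $r_t=x_t^\top\theta^*+\varepsilon_t$. Let $\mathcal F_t$ contain everything up to and including $x_t$. We use the model of Xu et al. (2023) with noise range $R=1$.

**Assumption 3.1.** The parameter $\theta^*$ and all actions lie in the unit ball. The noise satisfies $|\varepsilon_t|\le1$, $\mathbb E[\varepsilon_t\mid\mathcal F_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal F_t]=\sigma_t^2$.

Write $\Lambda_t=\sum_{s\le t}\sigma_s^2$ and

$$f_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta,\qquad \Delta_t(\theta)=f_t(\theta)-x_t^\top\theta,\qquad \mathcal R(T)=\sum_{t=1}^T\Delta_t(\theta^*).$$

### 3.2 Samplers for linear contextual bandits

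**Definition 3.2.** A *sampler* plays round $t$ as follows.

1. It chooses a law $Q_t$ on $\mathbb R^d$, using anything from earlier rounds.
2. The environment, knowing $Q_t$, lists $\mathcal X_t$.
3. The sampler draws $\theta_t^{\rm TS}\sim Q_t$ and plays the first listed maximizer of $x^\top\theta_t^{\rm TS}$.

The sampler is *$m$-log-concave* if every $Q_t$ is a mixture of at most $m$ log-concave laws. Degenerate laws, including point masses, are allowed.

If $Q_t$ is a deterministic function of past observations, any adaptive environment can compute it, so step 2 grants no extra power. Linear TS and `LinVDTS` are of this kind and are $1$-log-concave. So is any deterministic Gaussian approximation to the Feel-Good posterior of Zhang (2022). A method with $m$ particles is $m$-log-concave if the environment sees the particles.

The order of the steps is essential. If $Q_t$ could depend on $\mathcal X_t$, a point mass at the optimistic parameter would implement UCB. In particular, `LinNATS` is outside Definition 3.2, since it eliminates actions from the current set.

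We write $\mathbb E_t$ for expectation over the draw in step 3.

## 4 Warm up: a sampler of unrestricted shape

We first show that Definition 3.2 alone costs nothing.

### 4.1 Algorithmic design

All our algorithms share one weighted regression. Starting from $V_1=I$ and $\widehat\theta_1=0$, set

$$\phi_t=\|x_t\|_{V_t^{-1}},\qquad \omega_t=\frac1{\max\{\phi_t,1/T\}},\qquad V_{t+1}=V_t+\omega_tx_tx_t^\top,\qquad \widehat\theta_{t+1}=V_{t+1}^{-1}\sum_{s\le t}\omega_sr_sx_s.$$

Let $\Theta$ be a $T^{-2}$-net inside the unit ball with $\log|\Theta|\lesssim d\log T$. Given radii $\beta_t\ge1$, define

$$\Theta_t=\{\theta\in\Theta:\ \|\theta-\widehat\theta_s\|_{V_s}\le2\beta_s\text{ for all }s\le t\}.$$

**Algorithm 1 (Noise-adaptive Feel-Good sampling).** Put $\iota=\log(2T/\delta)$ and $\beta_t^2=C\iota\big(\iota+\sum_{s<t}(r_s-x_s^\top\widehat\theta_s)^2\big)$. Sample from

$$Q_t(\theta)\propto\mathbf 1\{\theta\in\Theta_t\}\exp\Big(\frac14\sum_{s<t}f_s(\theta)\Big).$$

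If $\Theta_t$ is empty, sample uniformly from $\Theta$.

### 4.2 Regret guarantee

**Theorem 4.1.** *Under Assumption 3.1, for every $\delta\in(0,1)$, Algorithm 1 satisfies $\mathcal R(T)\lesssim d\,\iota^2\sqrt{\Lambda_T+\iota}$ with probability at least $1-\delta$.*

*Proof sketch.* The algorithm runs exponential weights on the gains $f_t$. The excess gain of a sample over the truth equals its prediction error minus its regret. Since regret is nonnegative, the second-order term is absorbed at a constant learning rate, and no $\sqrt T$ term appears. Appendix A gives the proof. $\square$

## 5 Main case: log-concave samplers

### 5.1 Lower bound

**Theorem 5.1.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $T\ge d^4$, $0<\Lambda\le T$ and $1\le m\le\exp(d^{1/7})$. For every $m$-log-concave sampler, there is an environment satisfying Assumption 3.1, with $\Lambda_T\le\Lambda$ almost surely, on which*

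$$\mathbb E[\mathcal R(T)]\ge\frac{c}{\log^{3/2}(md)}\min\Big\{d^{3/2}\sqrt\Lambda,\ \frac{d^{5/4}(T\Lambda)^{1/4}}{\sqrt{\log T}}\Big\}.$$

*This holds even if the variance of every action is known in advance.*

*Remark 5.2.* Taking $m=1$ shows that the expected regret bound for `LinVDTS` is tight up to logarithms when $1\le\Lambda\le T/d$. Taking $T=d^4$ and $\Lambda=d^3$ shows that, for large $d$, any sampler with the guarantee of Theorem 4.1 needs more than $\exp(d^{1/7})$ log-concave components.

*Proof sketch.* Time is divided into epochs, each offering three kinds of action:

- a noiseless *default* with mean zero;
- a *shield*, which is a sphere of radius about $d^{-1/2}$ whose actions have mean about $-\gamma$;
- many random *spikes* of constant length.

Occasionally one spike is planted so that its mean is at least $\gamma$. Given $Q_t$, the environment withholds a vanishing fraction of the spikes. By log-concavity, the sample then almost always prefers the shield to every remaining spike.

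The sampler is left with two options. Staying with the default is expensive in planted epochs. Playing the shield is expensive in every epoch, and it yields information about $d$ times more slowly than playing a spike would. Rounds spent on the default use no variance. A smaller ratio $\Lambda/T$ therefore allows rarer and stronger plants. Appendix B gives the proof. $\square$

### 5.2 A matching algorithm

Suppose that a budget $\Lambda\in[1,T]$ is given. Define $\Theta_t$ with the constant radius $\beta=C\sqrt\Lambda\log T$.

If $\Lambda\le T/d$, we use $Q_t=\mathcal N(\widehat\theta_t,\beta^2V_t^{-1})$. Otherwise, set

$$B=d^{5/4}(T\Lambda)^{1/4},\qquad \nu=B^2/d^3,\qquad \lambda=B/d,\qquad \kappa=Td^2/B,\qquad L=\lceil\log_2T\rceil+1.$$

**A blurred learning target.** For $\theta\sim\pi$, let $Y=\theta+Z$, where $Z\sim\mathcal N(0,\nu V_t^{-1})$ is independent of $\theta$. Let $I_t(\pi)$ be the mutual information between $\theta$ and $Y$, and let $H(\pi)$ be the entropy of $\pi$. For a score $S:\Theta\to\mathbb R$, define

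$$F_t(S)=\max_{\pi\text{ on }\Theta_t}\big\{\mathbb E_\pi S+\lambda H(\pi)+\kappa I_t(\pi)\big\}.$$

**Admissible bets.** A function $b:\Theta\times\{0,1\}\to\mathbb R$ is *admissible* in round $t$ if

$$p\,b(\theta,1)+(1-p)\,b(\theta,0)\ge0\quad\text{whenever}\quad\big|p-\tfrac12-\tfrac14x_t^\top\theta\big|\le T^{-2}.$$

**Algorithm 2 (Gaussian mixture sampling).** Start from $S_1=0$. In round $t$:

1. Let $\pi_t$ attain $F_t(S_t)$. Under $\pi_t$, compute $\mu_t=\mathbb E\theta$ and $K_t=\operatorname{Cov}(\mathbb E[\theta\mid Y])+T^{-2}I$.
2. Let $Q_t$ give weight $p_k=4^{-k-1}$ to $\mathcal N(\mu_t,4^{k+1}dK_t)$ for $k=0,\dots,L$. Give the remaining weight $p_*\ge2/3$ to $\mathcal N(\mu_t,16\nu V_t^{-1})$.
3. Once $x_t$ is chosen, take an admissible $b_t$ that minimizes $\max_{\xi\in\{0,1\}}F_t(S_t+\Delta_t+b_t(\cdot,\xi))$ to within $1/T$.
4. Observe $r_t$, draw $\xi_t\sim\operatorname{Bernoulli}(1/2+r_t/4)$, and set

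$$S_t^+=S_t+\Delta_t+b_t(\cdot,\xi_t),\qquad S_{t+1}(\theta)=S_t^+(\theta)-\frac{\kappa\omega_t}{2\nu}\big(x_t^\top(\theta-\widehat\theta_t)\big)^2.$$

If $\Theta_t$ becomes empty, use any fixed Gaussian from then on.

### 5.3 Regret analysis

**Theorem 5.3.** *Let $1\le\Lambda\le T$. The sampler of Section 5.2 observes no variances and uses at most $\lceil\log_2T\rceil+3$ Gaussian components. On every environment satisfying Assumption 3.1 with $\Lambda_T\le\Lambda$ almost surely,*

$$\mathbb E[\mathcal R(T)]=\widetilde O\big(\min\{d^{3/2}\sqrt\Lambda,\ d^{5/4}(T\Lambda)^{1/4}\}\big).$$

*Proof sketch.* Split $\theta-\mu_t$ into $\theta-\mathbb E[\theta\mid Y]$ and $\mathbb E[\theta\mid Y]-\mu_t$. Whatever the shape of $\pi_t$, the first part is dominated by a Gaussian on every convex test function. Covering it costs $d^{3/2}\sqrt\nu$ in total. The second part needs the usual $\sqrt d$ inflation. However, $Y$ carries only about $\Lambda/\nu$ nats, so covering this part costs $d\sqrt{T\Lambda/\nu}$. Our choice of $\nu$ balances the two costs. Appendix C gives the proof. $\square$

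## 6 Conclusion and future work

For log-concave samplers facing an adaptive environment, the rate $d^{3/2}\sqrt\Lambda$ is optimal up to logarithms at long horizons with $1\le\Lambda\le T/d$. Small Gaussian mixtures improve on it at higher noise, and unrestricted samplers remove the factor $\sqrt d$ altogether.

We have not determined the rate for a single log-concave law when $\Lambda>T/d$. The lower bound uses exponentially many actions and, in its $d^{3/2}$ branch, action-dependent variances. It would be useful to know the rates without these features, and whether the guarantee of Algorithm 2 can be attained efficiently.

## A Regret analysis of Algorithm 1

### A.1 Clarification of notation

Put $e_t=x_t^\top(\theta^*-\widehat\theta_t)$ and

$$U_t^2=\|\widehat\theta_t-\theta^*\|_{V_t}^2+\frac12\sum_{s<t}\omega_se_s^2.$$

Let $\theta^\circ$ be a point of $\Theta$ nearest to $\theta^*$. Since $1\le\omega_t\le T$, we have $\|\theta^\circ-\theta^*\|_{V_t}\le1$. Hence $\theta^\circ\in\Theta_t$ whenever $U_s\le\beta_s$ for all $s\le t$. Replacing $\theta^*$ by $\theta^\circ$ changes the regret by at most $2/T$.

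### A.2 Proof of a supporting lemma

**Lemma A.1.** *We always have $\sum_t\phi_t\lesssim d\log T$. With probability at least $1-\delta/2$, for all $t\le T$,*

$$U_t^2\lesssim\iota(\Lambda_{t-1}+\iota),$$

*and the radii of Algorithm 1 satisfy $U_t\le\beta_t\lesssim\iota\sqrt{\Lambda_T+\iota}$.*

*Proof.* Let $q_t=\omega_t\phi_t^2\le1$. Then $\prod_t(1+q_t)=\det V_{T+1}\le(1+T^2)^d$ and $\phi_t\le q_t+1/T$. This proves the first claim.

In round $t$, the weighted ridge objective at $\theta^*$ increases by $\omega_t\varepsilon_t^2$. Its minimum increases by $\omega_t(\varepsilon_t+e_t)^2/(1+q_t)$. Therefore

$$\|\widehat\theta_{t+1}-\theta^*\|_{V_{t+1}}^2-\|\widehat\theta_t-\theta^*\|_{V_t}^2=\frac{\omega_t}{1+q_t}\big(q_t\varepsilon_t^2-2e_t\varepsilon_t-e_t^2\big).$$

Put $c_t=-\omega_te_t/(1+q_t)$. Since $\omega_t\phi_t\le1$, we get $|c_t|\le U_t$ and

$$U_{t+1}^2\le U_t^2+2c_t\varepsilon_t+\varepsilon_t^2.$$

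Define a planar martingale by $M_1=(1,0)$ and $M_{t+1}=M_t+\varepsilon_tu_t$, where $u_t$ is an $\mathcal F_t$-measurable unit vector with $u_t^\top M_t=c_t$. By induction, $U_t\le\|M_t\|$, so $u_t$ always exists. Applying Lemma D.3(i) to each coordinate bounds $U_t$.

By Hoeffding's lemma, $\exp(-\sum_{s<t}(e_s\varepsilon_s+e_s^2/2))$ is a supermartingale. Ville's inequality then gives $\sum_{s<t}\varepsilon_s^2\le\sum_{s<t}(\varepsilon_s+e_s)^2+C\iota$ for all $t$. Together with Lemma D.3(ii), this yields $\Lambda_{t-1}\lesssim\iota+\sum_{s<t}(\varepsilon_s+e_s)^2$, and hence $U_t\le\beta_t$.

Finally, Lemma D.3(ii) also gives

$$\sum_{s<t}(\varepsilon_s+e_s)^2\le2\sum_{s<t}\varepsilon_s^2+4U_t^2\lesssim\iota(\Lambda_T+\iota),$$

which bounds $\beta_t$. A union bound over these finitely many events completes the proof. $\square$

### A.3 Proof of Theorem 4.1

Work on the event of Lemma A.1. Let $W_t=x_t^\top(\theta_t^{\rm TS}-\theta^\circ)$ and

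$$G_t=f_t(\theta_t^{\rm TS})-f_t(\theta^\circ)=W_t-\Delta_t(\theta^\circ).$$

Since $|G_t|\le2$ and $\Delta_t\ge0$,

$$\log\mathbb E_te^{G_t/4}\le\mathbb E_t\big[G_t/4+|G_t|/8\big]\le\tfrac18\mathbb E_t\big[3|W_t|-\Delta_t(\theta^\circ)\big].$$

Consider the total weight of the surviving net points, divided by the weight of $\theta^\circ$. It starts at no more than $|\Theta|$ and remains at least $1$. In round $t$ it is multiplied by at most $\mathbb E_te^{G_t/4}$. Thus

$$\sum_t\mathbb E_t\Delta_t(\theta^\circ)\le8\log|\Theta|+3\sum_t\mathbb E_t|W_t|.$$

Both $\Delta_t(\theta^\circ)$ and $|W_t|$ lie in $[0,2]$. By Lemma D.3(ii), outside a further event of probability $\delta/2$,

$$\mathcal R(T)\lesssim d\log T+\iota+\sum_t|W_t|.$$

Now use $|W_t|\le4\beta_t\phi_t$ and Lemma A.1. $\square$

## B Analysis of the lower bound

### B.1 Clarification of notation

Replace $\Lambda$ by $\min\{\Lambda,T/(8\log T)\}$, and let $D=d-1$. With a large absolute constant $C_1$, set

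$$A=\min\Big\{d,\frac T{8\Lambda\log T}\Big\},\qquad \sigma^2=\frac{A\Lambda}T,\qquad n=\lceil\sqrt{Ad}\,\rceil,\qquad N=\Big\lfloor\frac Tn\Big\rfloor,\qquad \tau=\Big\lfloor\frac NA\Big\rfloor,\qquad M=md^2,$$

$$\eta^2=\frac1{20}\sqrt{\frac Ad},\qquad \rho=\frac{C_1\log^{3/2}(md)}{\sqrt d},\qquad s=\frac{\sigma}{100\,\eta\rho\sqrt\tau},\qquad \gamma=\frac{s\eta\sqrt D}{128}.$$

Below, $o(\cdot)$ refers to $d\to\infty$, uniformly in the other parameters. The hypotheses give

$$1\le A\le d,\qquad n\tau\asymp T/A,\qquad \tau\rho^2\ge1,\qquad \rho\lesssim d^{-2/7}=o(\eta),\qquad s^2d\lesssim\frac{Ad^3}{T\log^3d}=o(1).$$

Moreover,

$$n\tau\gamma\asymp\frac{(Ad)^{1/4}\,d\sqrt\Lambda}{\log^{3/2}(md)}.$$

Substituting $A$ shows that this is at least a constant times the bound in Theorem 5.1, also when $\Lambda$ was reduced above. It therefore suffices to prove $\mathbb E[\mathcal R(T)]\gtrsim n\tau\gamma$.

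### B.2 Construction and supporting lemmata

The following lemma is the only place where log-concavity is used.

**Lemma B.1.** *Let $a_1,\dots,a_M\in\mathbb R^D$ and $w>0$. Suppose that, for every $u\in\mathbb R^D$, fewer than $D$ indices satisfy $|a_j^\top u|>w\|u\|$. Let $v$ follow a mixture of $m$ log-concave laws. Then there is a set $\mathcal S\subseteq[M]$, omitting at most $Cmd\log d$ indices, such that*

$$\mathbb P\Big(\max_{j\in\mathcal S}|a_j^\top v|>Cw\log(Md)\,\|v\|\Big)\le d^{-3}.$$

*Proof.* It suffices to treat one component and then omit the union of the omitted sets. Let $r$ be the least radius with $\mathbb P(\|v\|\le r)\ge3/4$. If $r=0$, then $v=0$ almost surely by Lemma D.1(i), and there is nothing to prove.

Otherwise put $r_k=2^kr$. Apply Lemma D.1(i) to the ball of radius $r$ and Lemma D.1(ii) to the ball of radius $r/2$. For some integer $k_0\lesssim\log d$, we obtain $r_{-k_0}<\|v\|\le r_{k_0}$ with probability at least $1-d^{-3}/2$.

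For each $|k|\le k_0$ with $\mathbb P(\|v\|\le r_k)>0$, let $\mathbb P_k$ be the law of $v$ conditioned on that ball. This law is log-concave. Omit $j$ if $\mathbb P_k(|a_j^\top v|>r_k)>1/4$. By hypothesis, these probabilities sum to at most $D$, so each $k$ removes at most $4D$ indices.

For every remaining $j$ and every $u\ge1$, Lemma D.1(i) gives $\mathbb P_k(|a_j^\top v|>ur_k)\le3^{-u/2}$. On the shell $r_{k-1}<\|v\|\le r_k$, the inequality $|a_j^\top v/w|>2u\|v\|$ implies $|a_j^\top v/w|>ur_k$. Here and in the preceding paragraph we may assume $w=1$ by rescaling the vectors $a_j$. A union bound over $j$ and $k$, with $u\asymp\log(Md)$, finishes the proof. $\square$

**The environment.** We first use a Gaussian prior and Gaussian noise. Let $\zeta\sim\mathcal N(0,I_D)$ and $\theta^*=(1/2,s\zeta)$. The zero action is noiseless, and every other action has noise $\mathcal N(0,\sigma^2)$. There are $n$ epochs of $N$ rounds. Leftover rounds offer only the zero action.

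The *record* at the start of an epoch consists of the agent's entire history and the variables $J,g_1,\dots,g_M$ of all earlier epochs, defined below. Every likelihood factor involving $\zeta$ is linear and Gaussian. Given the record, $\zeta$ therefore has law $\mathcal N(h,\Sigma)$ with $0\prec\Sigma\preceq I$.

Call the epoch *active* if $\|h\|\le2\sqrt D$ and $\operatorname{tr}\Sigma\ge D/2$. An inactive epoch offers only the zero action.

In an active epoch, put $z=\Sigma^{-1/2}(\zeta-h)$. Independently, let $J$ be uniform on $[M]$ with probability $1/(2A)$, and let $J=0$ otherwise. Draw $g_J\sim\mathcal N(\eta z,(1-\eta^2)I)$, and draw the other vectors among $g_0,\dots,g_M$ as independent standard Gaussians. Equivalently, given the record and $J$,

$$z=\eta g_J+\sqrt{1-\eta^2}\,z',\tag{B.1}$$

where $z',g_0,\dots,g_M$ are independent standard Gaussians. The vector $g_0$ never enters the record.

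For $j\in[M]$, define the spike $a_j=\Sigma^{1/2}g_j/(8\sqrt D)$. Let $\mathcal G$ be the event that:

- every spike has norm in $[1/16,1/4]$;
- the hypothesis of Lemma B.1 holds with $w=\sqrt{\log M}/(2\sqrt D)$.

Then $\mathbb P(\mathcal G)=1-o(1)$. Indeed, the first condition follows from Lemma D.2 and $\log M=o(d)$. For the second, Lemma D.2 shows that, except with probability $M^{-D}$, every matrix formed by $D$ of the $g_j$ has operator norm at most $4\sqrt{D\log M}$. On that event, no vector can have $D$ violating indices. If $\mathcal G$ fails, the epoch offers only the zero action.

For $a\in\mathbb R^D$, define the action

$$x(a)=\big(-2(s\,a^\top h+\gamma),\ a\big),\qquad\text{whose mean is}\qquad x(a)^\top\theta^*=s\,a^\top\Sigma^{1/2}z-\gamma.$$

It lies in the unit ball when $\|a\|\le1/4$ and $d$ is large. For a sample $\theta^{\rm TS}=(\vartheta_0,\vartheta)$, its value is $a^\top v-2\gamma\vartheta_0$, where $v=\vartheta-2s\vartheta_0h$. As a linear image of the sample, $v$ follows a mixture of $m$ log-concave laws.

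In round $t$, apply Lemma B.1 to this law to obtain $\mathcal S_t$. The environment lists, in order:

1. the zero action;
2. the shield actions $x(a)$, where $a$ ranges over a finite $(\rho/2)$-net of the sphere of radius $\rho$;
3. the spike actions $x(a_j)$ for $j\in\mathcal S_t$.

Some shield vector has $a^\top v\ge\rho\|v\|/2$. For large $C_1$, a spike is therefore played with conditional probability at most $d^{-3}$ in each round.

Once the sum of $\|a\|^2$ over the epoch's nonzero plays reaches $\tau\rho^2$, the epoch is *exhausted* and offers only the zero action. Each epoch thus has at most $\tau$ noisy plays, and their squared norms $\|a\|^2$ sum to at most $2\tau\rho^2$. In particular, $\Lambda_T\le n\tau\sigma^2\le\Lambda$.

**Lemma B.2.** *Each epoch is active with probability at least $1/2$.*

*Proof.* Recording a planted vector multiplies $\Sigma$ by $1-\eta^2$. Observing a reward of $x(a)$ reduces its trace by at most $s^2\|a\|^2/\sigma^2$. The expected total reduction is therefore at most

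$$\frac{n\eta^2D}{2A}+\frac{2n\tau\rho^2s^2}{\sigma^2}\le\frac D{20}+0.008\,d\le\frac D8.$$

Also $\mathbb E\|h\|^2\le D$. By Markov's inequality, each of the two conditions for activity fails with probability at most $1/4$. $\square$

**Lemma B.3.** *Condition on a record that makes an epoch active. The regret of that epoch is at least a random variable with values in $[0,N\gamma]$ and mean at least $\tau\gamma/10$.*

*Proof.* Define a reference experiment by deleting the term $\eta g_J$ from (B.1) in the reward means, and changing nothing else. In that experiment, $(J,g_0)$ is independent of the interaction and of $g_1,\dots,g_M$.

Condition on either $J=0$ or $J\ne0$, and consider the joint law of all variables in the epoch. By the chain rule,

$$\mathrm{KL}(\text{reference}\,\|\,\text{actual})=\frac{s^2\eta^2}{2\sigma^2}\,\mathbb E_{\rm ref}\sum_{\text{plays }x(a)}(a^\top\Sigma^{1/2}g_J)^2\le\frac{s^2\eta^2}{2\sigma^2}\cdot4\cdot2\tau\rho^2=4\cdot10^{-4}.$$

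For $J=0$, the inequality follows by averaging over $g_0$. For $J\ne0$, average over $J$ and use $\mathbb E\|[g_1\cdots g_M]\|_{\rm op}^2\le4M$, which follows from Lemma D.2. In both cases, Pinsker's inequality bounds the total variation distance by $0.015$.

In the actual experiment, under either conditioning, the following statements hold with probability $1-o(1)$.

- At most $\tau\rho^2$ spike plays occur, because their expected number is at most $N/d^3=o(\tau\rho^2)$.
- Every shield action has mean at most $2s\rho\sqrt D-\gamma\le-\gamma/2$, because $\|z\|\le2\sqrt D$ and $\rho=o(\eta)$.
- If $J\ne0$, the action $x(a_J)$ has mean at least $\gamma$.

To verify the last statement, note that this mean equals

$$\frac{s}{8\sqrt D}\Big(\eta\|\Sigma^{1/2}g_J\|^2+\sqrt{1-\eta^2}\,g_J^\top\Sigma z'\Big)-\gamma.$$

On $\mathcal G$, the first term in parentheses is at least $\eta D/4$. The second is conditionally a centered Gaussian with standard deviation at most $2\sqrt D=o(\eta D)$.

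Let $p$ be the reference probability of exhaustion, which does not depend on $J$.

Given $J=0$, with probability at least $p-0.015-o(1)$ the epoch is exhausted and the statements above hold. At least $\tau/2$ plays then use the shield, so the regret is at least $\tau\gamma/4$.

Given $J\ne0$, consider the reference experiment. On $\mathcal G$, each round before exhaustion withholds $o(M)$ spikes, independently of $J$. By Markov's inequality, spike $J$ is withheld in more than $N/4$ such rounds with probability $o(1)$. Hence, with actual probability at least $1-p-0.015-o(1)$, spike $J$ is offered in at least $3N/4$ rounds and the statements above hold. At most $\tau\rho^2\le N/4$ plays are spikes, so the regret is at least $N\gamma/2$.

Assign the values $\tau\gamma/4$ and $N\gamma/2$ on these two events, and zero elsewhere. Since $\mathbb P(J=0)\ge1/2$ and $N\,\mathbb P(J\ne0)\ge\tau/2$, the mean is at least $(\tau\gamma/8)(0.97-o(1))\ge\tau\gamma/10$. $\square$

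### B.3 Proof of Theorem 5.1

By Lemmata B.2 and B.3, the regret dominates a nonnegative variable with mean at least $n\tau\gamma/20$. That variable is at most $T\gamma\lesssim d\cdot n\tau\gamma$.

Now clip the noise to $[-1,1]$. Clipping preserves mean zero and does not increase the variance. Since $\sigma^2\le1/(8\log T)$, it changes the interaction with probability at most $2T^{-3}$. Also $\mathbb P(\|\theta^*\|>1)\le e^{-cd}$, because $s^2d=o(1)$.

Both probabilities are $o(1/d)$. In the clipped environment, therefore,

$$\mathbb E\big[\mathcal R(T)\,\mathbf 1\{\|\theta^*\|\le1\}\big]\ge n\tau\gamma/40.$$

Some fixed $\zeta$ with $\|\theta^*\|\le1$ attains this bound, and the resulting environment satisfies Assumption 3.1. The variance of an action depends only on whether the action is zero, so disclosing it changes nothing. $\square$

## C Regret analysis of Algorithm 2

### C.1 Clarification of notation

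Let $t^*$ be the first round with $U_t>\beta$, or $T+1$ if there is none. Lemma A.1 gives $\mathbb P(t^*\le T)\le1/T$. It therefore suffices to bound the regret over the rounds $t<t^*$, during which $\theta^\circ\in\Theta_t$. For Algorithm 2, put

$$\bar\Delta_t=\mathbb E_{\theta\sim\pi_t}\Delta_t(\theta),\qquad \phi_0=\sqrt{\frac{\lambda}{40\kappa\beta^2}},\qquad \chi_t=\frac\kappa{32}\|x_t\|_{K_t}^2\,\mathbf 1\{\phi_t\le\phi_0\}.$$

Fix a round and a center $\mu$. Let $x(y)$ be the greedy action for $\mu+y$, and define

$$\psi(y)=f_t(\mu+y)-x(0)^\top(\mu+y),\qquad \operatorname{gap}(y)=(x(0)-x(y))^\top\mu,\qquad \ell(y)=|x(y)^\top y|.$$

The function $\psi$ is convex. Both $\psi$ and $\operatorname{gap}$ are nonnegative, and their sum is $(x(y)-x(0))^\top y$. Adding this identity at $y$ and $-y$ shows that, for symmetrically distributed $y$ and $a\in(0,\infty]$,

$$\mathbb E\min\{a,\psi(y)+\operatorname{gap}(y)\}\le2\,\mathbb E\min\{a,\ell(y)\}.\tag{C.1}$$

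We also use the convexity argument of Abeille and Lazaric (2017). If $y\sim\mathcal N(0,G)$ and $\|u\|_{G^{-1}}\le1$, a subgradient at $u$ shows that every convex function $\varphi$ satisfies

$$\mathbb P(\varphi(y)\ge\varphi(u))\ge\mathbb P(\mathcal N(0,1)\ge1)>1/7.\tag{C.2}$$

Finally, Lemma D.2 implies that, for $g\sim\mathcal N(0,I_d)$ and any random $\phi\in[0,1]$,

$$\mathbb E[\|g\|\phi]\lesssim\sqrt{d\log T}\,(\mathbb E\phi+1/T).\tag{C.3}$$

### C.2 Proof of supporting lemmata

**Lemma C.1.** *For $t<t^*$,*

$$\mathbb E_t[\bar\Delta_t-\chi_t]\le C\Big(\sqrt{d\nu\log T}\,\big(\mathbb E_t\phi_t+1/T\big)+\frac{\mathbb E_t\phi_t}{\phi_0}+\frac{Ld^2}\kappa\Big).$$

*Proof.* Take $\mu=\mu_t$ and $y=\theta_t^{\rm TS}-\mu$. Then $\bar\Delta_t=\mathbb E_{\pi_t}\psi(\theta-\mu)+\operatorname{gap}(y)$.

Put $X=\mathbb E[\theta\mid Y]-\mu$, so that $\theta-\mu=X-Z+\mathbb E[Z\mid Y]$. Convexity, Jensen's inequality and the symmetry of $Z$ give

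$$\mathbb E_{\pi_t}\psi(\theta-\mu)\le\tfrac12\mathbb E\psi(2X)+\tfrac12\mathbb E\psi(4Z).$$

Let $y_0,\dots,y_L,y_*$ denote the centered components of $Q_t$. Note that $4Z$ has the law of $y_*$.

We have $\mathbb E\|X\|_{K_t^{-1}}^2\le d$ and $\|X\|_{K_t^{-1}}\le2T$. Hence the least $k\ge0$ with $\|X\|_{K_t^{-1}}\le2^k\sqrt d$ is at most $L$, and it takes each value $k$ with probability at most $4^{1-k}=16p_k$. Since $\psi(2X)\le4\|X\|\le8$, inequality (C.2) yields

$$\mathbb E\psi(2X)\le112\sum_kp_k\,\mathbb E\min\{8,\psi(y_k)\}.$$

Using $\operatorname{gap}\le2$ and (C.1), we obtain, for an absolute constant $C_2$,

$$\mathbb E_t\bar\Delta_t\le C_2\Big(p_*\,\mathbb E\ell(y_*)+\sum_kp_k\,\mathbb E\min\{1,\ell(y_k)\}\Big).$$

Let $g$ be the standard Gaussian that generates the chosen component. Then $\ell(y_*)\le4\sqrt\nu\,\|g\|\phi_t$, and (C.3) applies.

For component $k$, use $\min\{1,\ell\}\le\phi_t/\phi_0$ when $\phi_t>\phi_0$. Otherwise use

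$$C_2\,\ell(y_k)\le C_22^{k+1}\sqrt d\,\|g\|\,\|x_t\|_{K_t}\le\chi_t+\frac{C4^kd\|g\|^2}\kappa.$$

Averaging, with $\sum_kp_k4^k\lesssim L$, proves the lemma. $\square$

**Lemma C.2.** *For $t<t^*$ and either value of $\xi_t$,*

$$F_t(S_t^+)\le F_t(S_t)+\bar\Delta_t-\chi_t+\frac1\lambda+\frac{3\kappa}{T^2}+\frac1T.$$

*If $\Theta_{t+1}$ is nonempty, then also $F_{t+1}(S_{t+1})\le F_t(S_t^+)$.*

*Proof.* For any $b$, the quantity $\max_\xi F_t(S_t+\Delta_t+b(\cdot,\xi))$ equals

$$\max_P\big\{\mathbb E_P[S_t(\theta)+\Delta_t(\theta)+b(\theta,\xi)]+\lambda H(\theta\mid\xi)+\kappa I(\theta;Y\mid\xi)\big\}.$$

Here $P$ ranges over laws on $\Theta_t\times\{0,1\}$, and $Z$ is independent of $(\theta,\xi)$. The objective is continuous and concave in $P$, and affine in $b$. By Sion's minimax theorem, we may exchange the maximum with the infimum over the cone of admissible bets.

The infimum of $\mathbb E_Pb$ is zero if $P(\xi=1\mid\theta)$ lies within $T^{-2}$ of $\frac12+\frac14x_t^\top\theta$ throughout the support of $P$. Otherwise it is $-\infty$. Fix a law $P$ of the first kind. Let $\pi$ be its $\theta$-marginal, and put $\mathsf D=\mathrm{KL}(\pi\,\|\,\pi_t)$.

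The entropy term forces $\pi_t$ to have full support on $\Theta_t$. First-order optimality and the concavity of $I_t$ then give

$$\mathbb E_\pi S_t+\lambda H(\pi)+\kappa I_t(\pi)\le F_t(S_t)-\lambda\mathsf D.$$

We also have $H(\theta\mid\xi)\le H(\pi)$ and $I(\theta;Y\mid\xi)=I_t(\pi)-I(Y;\xi)$. By Pinsker's inequality,

$$\mathbb E_\pi\Delta_t\le\bar\Delta_t+\sqrt{2\mathsf D}\le\bar\Delta_t+\lambda\mathsf D/2+1/\lambda.$$

For the first claim, it remains to show that

$$\kappa I(Y;\xi)\ge\chi_t-\lambda\mathsf D/2-3\kappa/T^2.\tag{C.4}$$

This is immediate unless $0<\phi_t\le\phi_0$. In that case, put

$$u=x_t^\top(\theta-\mu_t),\qquad \bar u(Y)=\mathbb E_{\pi_t}[u\mid Y],\qquad v=\mathbb E_{\pi_t}\bar u^2\ge\|x_t\|_{K_t}^2-T^{-2}.$$

Both $|u|$ and $|\bar u|$ are at most $W=4\beta\phi_t$. Under $\pi_t$, the variable $q=2u\bar u-\bar u^2$ has mean $v$ and second moment at most $9W^2v$. It also satisfies $|q|\le3W^2$. Hence

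$$\log\mathbb E_{\pi_t}e^{-q/(18W^2)}\le-\frac v{36W^2}.$$

The Donsker–Varadhan inequality gives $\mathbb E_\pi q\ge v/2-18W^2\mathsf D$. Pinsker's inequality gives $(\mathbb E_\pi u)^2\le2W^2\mathsf D$. Consequently,

$$\operatorname{Var}_\pi\big(\mathbb E_\pi[u\mid Y]\big)\ge2\operatorname{Cov}_\pi(u,\bar u)-\operatorname{Var}_\pi\bar u\ge\mathbb E_\pi q-(\mathbb E_\pi u)^2\ge\frac v2-20W^2\mathsf D.$$

One more application of Pinsker's inequality yields

$$I(Y;\xi)\ge2\operatorname{Var}\big(P(\xi=1\mid Y)\big)\ge\frac1{16}\operatorname{Var}_\pi\big(\mathbb E_\pi[u\mid Y]\big)-\frac2{T^4}\ge\frac v{32}-20\beta^2\phi_t^2\,\mathsf D-\frac2{T^4}.$$

Since $20\kappa\beta^2\phi_0^2=\lambda/2$, this proves (C.4).

For the second claim, the channel defining $I_{t+1}$ is equivalent to observing $Y$ together with an independent measurement $x_t^\top\theta+\mathcal N(0,\nu/\omega_t)$. Therefore

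$$I_{t+1}(\pi)\le I_t(\pi)+\frac{\omega_t}{2\nu}\,\mathbb E_\pi\big(x_t^\top(\theta-\widehat\theta_t)\big)^2.$$

The penalty in step 4 cancels the last term, and $\Theta_{t+1}\subseteq\Theta_t$. $\square$

### C.3 Proof of Theorem 5.3

**The case $\Lambda\le T/d$.** Take $\mu=\widehat\theta_t$ and $y\sim\mathcal N(0,\beta^2V_t^{-1})$. For $t<t^*$,

$$\Delta_t(\theta^*)\le f_t(\theta^*)-f_t(\mu)+\operatorname{gap}(y)+\beta\phi_t.$$

Since $f_t(\mu+y)-f_t(\mu)\le\ell(y)$, inequality (C.2) gives $f_t(\theta^*)-f_t(\mu)\le7\,\mathbb E\ell(y)$. By (C.1), $\mathbb E\operatorname{gap}(y)\le2\,\mathbb E\ell(y)$. Also $\ell(y)\le\beta\|g\|\phi_t$. Summing with (C.3) and Lemma A.1 gives expected regret $\widetilde O(d^{3/2}\sqrt\Lambda)$.

**The case $\Lambda>T/d$.** Initially $F_1(0)\le\lambda\log|\Theta|+\kappa/(2\nu)$. In the last round before $t^*$, we have $S_t^+(\theta^\circ)\le F_t(S_t^+)$. By the definition of $U_t$, the penalties charged to $\theta^\circ$ up to that point total $O(\kappa\beta^2/\nu)$. Telescoping Lemma C.2 gives

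$$\sum_{t<t^*}\big(\Delta_t(\theta^\circ)+b_t(\theta^\circ,\xi_t)\big)\le\sum_{t<t^*}(\bar\Delta_t-\chi_t)+C\Big(\lambda d\log T+\frac{\kappa\beta^2}\nu+\frac T\lambda+\frac\kappa T+1\Big).$$

Since $\mathbb P(\xi_t=1\mid\mathcal F_t)=\frac12+\frac14x_t^\top\theta^*$, admissibility gives each $b_t(\theta^\circ,\xi_t)$ a nonnegative conditional mean. The same telescoping bounds all stopped partial sums of the bets from above by a deterministic constant. Their total therefore has nonnegative expectation.

Taking expectations and applying Lemmata C.1 and A.1,

$$\mathbb E[\mathcal R(T)]=\widetilde O\Big(d^{3/2}\sqrt\nu+d\sqrt{\frac{\kappa\Lambda}\lambda}+\frac{Td^2}\kappa+\lambda d+\frac{\kappa\Lambda}\nu+\frac T\lambda+\frac\kappa T+1\Big).$$

Because $B^4=d^5T\Lambda$, each of the first five terms equals $B$. The remaining terms are at most $B$, since $B^2\ge d^2T$ in this case. $\square$

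## D Auxiliary lemmata

**Lemma D.1** (Borell, 1974; Latała, 1999). *Let $P$ be a log-concave law and $\mathcal K$ a closed, origin-symmetric convex set.*

*(i) If $P(\mathcal K)\ge3/4$, then $1-P(u\mathcal K)\le3^{-u/2}$ for all $u\ge1$.*

*(ii) If $P(\mathcal K)\le3/4$, then $P(u\mathcal K)\le Cu$ for all $u\in[0,1]$.*

**Lemma D.2** (see Davidson and Szarek, 2001). *A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. An $a\times b$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt a+\sqrt b$.*

**Lemma D.3** (consequences of Freedman, 1975). *Let $\iota=\log(2T/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t\le T$.*

*(i) If $X_s$ are martingale differences with $|X_s|\le1$ and conditional variances at most $\sigma_s^2$, then $|\sum_{s\le t}X_s|\lesssim\sqrt{\iota\Lambda_t}+\iota$.*

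*(ii) If $X_s\in[0,2]$ are adapted, with conditional means $\bar X_s$, then $\sum_{s\le t}X_s\lesssim\sum_{s\le t}\bar X_s+\iota$ and $\sum_{s\le t}\bar X_s\lesssim\sum_{s\le t}X_s+\iota$.*
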